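\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ra}{\mathbb{R}_{alg}}
\newcommand{\Lrat}{\mathcal{L}_{rat}}
\newcommand{\Llin}{\mathcal{L}_{lin}}

\begin{document}

\title{Decidability of Univariate Real Algebra with Predicates for Rational and Integer Values of Rational Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Passmore showed that real algebra in one variable is decidable with the predicates $x^n\in\QQ$ and $x^n\in\ZZ$, and left open the case of general polynomials. We prove decidability with the predicates $f(x)\in\QQ$ and $f(x)\in\ZZ$ for all rational functions $f$ with real algebraic coefficients. For polynomials, we may also quantify freely, inside the scope of $x$, over real, rational and integer variables that occur linearly with rational coefficients. This second language becomes undecidable when any one non-polynomial rational function is added to it. Without auxiliary variables, satisfiability for densely written polynomials over $\QQ$ is NP-complete, and is in P if integrality predicates are absent.
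\end{abstract}

\section{Introduction}

Real algebra can prove that $\sqrt2$ exists, but it has no way to express rationality. Adding a predicate for $\QQ$ or $\ZZ$ repairs this and destroys decidability. One therefore looks for fragments in which such predicates can still be handled automatically.

Passmore~\cite{Passmore} found one. It has a single real variable $x$, arbitrary polynomial inequalities, and the predicates $x^n\in\QQ$ and $x^n\in\ZZ$. His method turns these predicates into divisibility conditions on the degree of $x$. He observed that it fails for $p(x)\in\QQ$ with a general $p\in\ZZ[x]$, and left that case open. The new difficulty is visible in the sentence
\[ \exists x\,(x^2\in\QQ\ \wedge\ x^3-2x\in\QQ\ \wedge\ x\notin\QQ). \]
A satisfiable system of rationality constraints on powers has solutions in every interval. This system has just two solutions.

We settle the polynomial case and go beyond it in two directions. Let $\Ra$ be the field of real algebraic numbers. An \emph{atom} has one of the forms $\tau>0$, $\tau=0$, $\tau\in\QQ$, $\tau\in\ZZ$, where $\tau$ is a term.
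\begin{itemize}
\item $\Lrat$ consists of the Boolean combinations of atoms whose terms are rational functions in $\Ra(x)$. An atom is false at a pole of its term.
\item $\Llin$ consists of the first-order formulas whose terms have the form
\[ p(x)+c_1y_1+\dots+c_ny_n,\qquad p\in\Ra[x],\quad c_i\in\QQ. \]
The real variables $y_i$ are all bound, with any pattern of quantifiers, and $x$ is never bound.
\end{itemize}
A \emph{solution} of a formula is a real value of $x$ that makes it true. Each language contains Passmore's. Our results are as follows.
\begin{enumerate}
\item Satisfiability is decidable for $\Lrat$ (Theorem~\ref{thm:rat}) and for $\Llin$ (Theorem~\ref{thm:lin}). In both cases we can also decide whether the solution set is finite, and list it if so.
\item For $\Lrat$ formulas whose terms are densely written polynomials over $\QQ$, satisfiability is NP-complete. Without atoms $\tau\in\ZZ$ it is in P, whatever the Boolean structure (Theorem~\ref{thm:np}).
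\item The two extensions cannot be combined. Adding any one non-polynomial rational function, such as $1/x$, to the terms of $\Llin$ makes satisfiability undecidable (Theorem~\ref{thm:undec}).
\end{enumerate}
For instance, our procedures apply to the sentences
\[ \exists x\,\Big(\frac{x^4+7}{x^3-2}\in\ZZ\ \wedge\ x^2+x\in\QQ\ \wedge\ x>10\Big), \]
\[ \forall x\,\big(x^3+\sqrt2\,x\in\ZZ\ \wedge\ x^2\in\QQ\ \Rightarrow\ x=0\big), \]
\[ \exists x\,\big(x^2+x\in\ZZ\ \wedge\ \forall y\,(y\in\ZZ\Rightarrow |x^5-y|>0.49)\big). \]

\section{Preliminaries}\label{sec:prelim}

We use the standard algorithms for real algebraic numbers: arithmetic, comparison, root isolation and minimal polynomials~\cite{BPR}. In particular, an $\Lrat$ formula can be evaluated at any point of $\Ra$. We write $\lfloor y\rfloor$, $\{y\}$ and $\|y\|$ for the integer part of $y$, its fractional part, and its distance from $\ZZ$. A property holds for \emph{almost all} $n\in\NN$ if it fails on a set of density zero. Poles of rational functions are taken in $\mathbb{P}^1(\mathbb{C})$.

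We rely on the following published results.

\paragraph{Fields of genus zero.}
By L\"uroth's theorem, every subfield of $\QQ(x)$ other than $\QQ$ has the form $\QQ(h)$. More generally, let $F\ne\QQ$ be a finitely generated subfield of $\overline{\QQ}(x)$ with $F\cap\overline{\QQ}=\QQ$. Then $F$ has genus zero, so $F=\QQ(u,v)$ with $au^2+bv^2=1$ for some nonzero integers $a,b$. If this conic has a rational point, then $F=\QQ(h)$ for some $h$. By Legendre's theorem, the existence of such a point is decidable. See~\cite{HS,Mordell}.

\paragraph{Hilbert's irreducibility theorem~\cite[Ch.~9]{Serre}.}
If $G\in\QQ(t)[Y]$ is irreducible of degree at least two, then for almost all $n$ the polynomial $G(n,Y)$ is defined and has no rational root.

\paragraph{Baker's theorem~\cite{Baker}.}
If $C\in\ZZ[u,v]$ is an irreducible form of degree at least three and $c\ne0$, then $C(u,v)=c$ has finitely many integer solutions, and they can be computed.

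\paragraph{Pell's equation~\cite{Mordell}.}
Let $C=a(u-\theta v)(u-\theta'v)$ be an irreducible integer quadratic form with $\theta,\theta'$ real. One can compute $\varepsilon>1$ of norm $1$ in $\QQ(\theta)$ and a matrix in $SL_2(\ZZ)$ whose action on $(u,v)$ multiplies $u-\theta'v$ by $\varepsilon$ and $u-\theta v$ by $\varepsilon^{-1}$.

\paragraph{Boshernitzan's theorem~\cite{Bosh} (a special case).}
Let $\phi$ be a real semialgebraic function on $[0,\infty)$. If $|\phi(n)-P(n)|/\log n\to\infty$ for every $P\in\QQ[t]$, then $(\phi(n))_{n\in\NN}$ is equidistributed modulo $1$.

\paragraph{Linnik's theorem~\cite[Ch.~18]{IK}.}
If $\gcd(a,M)=1$ and $M\ge2$, the least prime congruent to $a$ modulo $M$ is at most $M^{O(1)}$, with an absolute implied constant.

\paragraph{Hilbert's tenth problem~\cite{Mat}.}
It is undecidable whether a finite system of integer polynomial equations of degree at most two has an integer solution.

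\section{Decision Procedure}

It is convenient to prove more than decidability.

\begin{definition}[Resolving a formula]
To \emph{resolve} a formula is either to establish that it has infinitely many solutions in $\Ra$, or to compute a finite subset of $\Ra$ containing all its real solutions.
\end{definition}

A disjunction can be resolved by resolving its disjuncts. We may also set aside any computed finite subset of $\Ra$.

As in~\cite{Passmore}, we begin by cutting $\RR$ at the zeros and poles of the nonconstant terms of the given $\Lrat$ formula. On each resulting open interval $I$, all signs are constant. We evaluate the atoms with constant terms. For each other term, we distinguish whether its value is an integer, a rational non-integer, or irrational. It remains to resolve, on $I$, a \emph{system}
\[ \Gamma=\bigwedge_{i=1}^{r}(f_i\in\ZZ)\ \wedge\bigwedge_{i=r+1}^{k}(f_i\in\QQ\setminus\ZZ)\ \wedge\ \bigwedge_{j=1}^{m}(g_j\notin\QQ), \]
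where the $f_i,g_j\in\Ra(x)$ are nonconstant and have no poles in $I$.

\subsection{Deciding rationality constraints}

We first replace the conditions $f_i\in\QQ$ by a single condition $h\in\QQ$. This is the classical parametrisation of genus zero curves, with the exceptional points recorded.

\begin{lemma}[Common generator]\label{lem:gen}
Let $f_1,\dots,f_k\in\Ra(x)$ be nonconstant, with $k\ge1$, and let $X$ be the set of real points at which they all take rational values. One can compute a finite set $E\subset\Ra$ and either
\begin{enumerate}
\item[(i)] establish that $X\subseteq E$, or
\item[(ii)] compute $h$ with $\QQ(h)=\QQ(f_1,\dots,f_k)$ and $F_i\in\QQ(t)$ with $f_i=F_i(h)$, such that $h$ takes rational values on $X\setminus E$.
\end{enumerate}
If the $f_i$ are polynomials, then $h$ and the $F_i$ in (ii) can be taken to be polynomials.
\end{lemma}
\begin{proof}
Put $F=\QQ(f_1,\dots,f_k)$. Each $\phi\in F$ can be presented as $A(f)/B(f)$, where $A,B$ are polynomials over $\QQ$ and $B(f)\neq0$ in $\Ra(x)$. Then $\phi$ takes rational values on $X\setminus E_\phi$, where $E_\phi$ is the finite set of real zeros of $B(f)$.

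By Section~\ref{sec:prelim}, at least one of the following exists:
\begin{enumerate}
\item[(a)] an irrational constant $c\in F$;
\item[(b)] elements $u,v\in F$ and nonzero integers $a,b$ such that $au^2+bv^2=1$ and this conic has no rational point;
\item[(c)] an element $h\in F$ and functions $F_i\in\QQ(t)$ with $f_i=F_i(h)$ for all $i$.
\end{enumerate}
Candidates can be enumerated and checked, so a search finds one of these. In case (a) we have $X\subseteq E_c$. In case (b) we have $X\subseteq E_u\cup E_v$. Case (c) gives (ii) with $E=E_h$.

Now let the $f_i$ be polynomials. The map $h$ is surjective on $\mathbb{P}^1(\mathbb{C})$, and $F_1(h)$ has its only pole at $\infty$. So $F_1$ has a single pole $\pi$, and $h^{-1}(\pi)=\{\infty\}$. Being Galois invariant, $\pi$ lies in $\QQ\cup\{\infty\}$. If $\pi\ne\infty$, replace $h$ by $1/(h-\pi)$. Then $h$ is a polynomial. A finite pole of $F_i$ would give a finite pole of $f_i$, so each $F_i$ is a polynomial. \qed
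\end{proof}

The last argument also shows that $\QQ(h)\cap\Ra[x]=\QQ[h]$ for every nonconstant polynomial $h$.

Suppose $k\ge1$ and apply Lemma~\ref{lem:gen} to $\Gamma$. Outcome (i) resolves $\Gamma$. In outcome (ii), we test whether some $g_j$ lies in $\QQ(h)$. This is linear algebra over $\QQ$: we ask for $A,B\in\QQ[t]$ of degree at most $\deg g_j$, not both zero, with $B(h)g_j=A(h)$. If some $g_j$ lies in $\QQ(h)$, all solutions lie in $E$.

Otherwise we cut $I$ at $E$, at the poles of $h$ and at the zeros of $h'$. On each new interval $I$ the following hold:
\begin{itemize}
\item $h$ is a monotone bijection from $I$ onto an open interval $J$, with inverse $\xi$;
\item every solution is $\xi(t)$ for some $t\in J\cap\QQ$;
\item $f_i(\xi(t))=F_i(t)$ for $t\in J$, and no $g_j$ lies in $\QQ(h)$.
\end{itemize}
We then call $\Gamma$ \emph{reduced}. The endpoints of $J$ are computable elements of $\Ra\cup\{\pm\infty\}$, and $\xi(t)$ is algebraic for rational $t$.

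\begin{lemma}[Generic irrationality]\label{lem:hit}
Let $\Gamma$ be reduced. Let $\mu\in\QQ(t)$ have degree one, with $\mu(n)\in J$ for all large $n$. Then for almost all $n$, all the numbers $g_j(\xi(\mu(n)))$ are irrational.
\end{lemma}
\begin{proof}
The field $\Ra(x)$ is algebraic over $\QQ(h)$. Let $G_j(h,Y)$ be the minimal polynomial of $g_j$ over $\QQ(h)$, where $G_j\in\QQ(t)[Y]$. Its degree is at least two. As $t\mapsto\mu(t)$ is an automorphism of $\QQ(t)$, the polynomial $G_j(\mu(t),Y)$ is irreducible. For all large $n$, the number $g_j(\xi(\mu(n)))$ is a root of $G_j(\mu(n),Y)$. Hilbert's theorem gives the claim. \qed
\end{proof}

\begin{lemma}[Density of solutions]\label{lem:dense}
Suppose that $k=0$, or that $\Gamma$ is reduced and $r=0$. Then the algebraic solutions of $\Gamma$ are dense in $I$.
\end{lemma}
\begin{proof}
Let $k=0$, and let $K$ be a number field containing the coefficients of the $g_j$. If $g_j(\alpha)\in\QQ$, then $\alpha$ has degree at most $[K:\QQ]\deg g_j$. So for a fixed large $n$, every point of $I\cap(\QQ+2^{1/n})$ is a solution.

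In the other case, take $t_0\in J\cap\QQ$ and put $x_n=\xi(t_0+1/n)$ for large $n$. The rationals $f_i(x_n)$ are bounded and take each value finitely often, so only finitely many of them are integers. By Lemma~\ref{lem:hit}, almost all $x_n$ are solutions. They converge to $\xi(t_0)$, and such limits are dense in $I$. \qed
\end{proof}

\subsection{Deciding integrality constraints}

When $r\ge1$, the answer depends on the poles of $F_1,\dots,F_r$. The next lemma is the classical genus zero case of Siegel's theorem in effective form (cf.~\cite{PV1,PV2}). We include the short proof.

\begin{lemma}[Integer values]\label{lem:poles}
Let $F_1,\dots,F_r\in\QQ(t)$ be nonconstant, with $r\ge1$. Let $\Pi$ be the set of all their poles, and $Z$ the set of $t\in\QQ$ at which they all take integer values.
\begin{enumerate}
\item[(i)] Let $C\in\ZZ[u,v]$ be a primitive irreducible form vanishing at a point of $\Pi$. One can compute an integer $R>0$ such that $C(u,v)$ divides $R$ for all $u/v\in Z$ in lowest terms.
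\item[(ii)] Unless $\Pi$ is a single point or a pair of conjugate real quadratic irrationals, $Z$ is finite and can be computed.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Choose $F_i$ with a pole at the given point. Write $F_i(u/v)=A(u,v)/B(u,v)$ with coprime integer forms of the same degree $d$. By Gauss's lemma, $C$ divides $B$ in $\ZZ[u,v]$. Let $R>0$ be the absolute value of the resultant of $A$ and $B$. Both $Ru^{2d-1}$ and $Rv^{2d-1}$ lie in the ideal $(A,B)$ of $\ZZ[u,v]$. For $u/v\in Z$ in lowest terms, $B(u,v)$ divides $A(u,v)$, and hence divides $R$.

(ii) The set $\Pi$ is a union of Galois orbits, each the zero set of a primitive irreducible form. Suppose there are two orbits, with forms $C_1,C_2$ of degrees $d_1,d_2$. Then $C_1^{d_2}/C_2^{d_1}$ is a nonconstant rational function of $u/v$. By (i), its values on $Z$ lie in a computable finite set, so we can compute $Z$.

If there is one orbit, (i) leaves finitely many equations $C(u,v)=c$ with $c\neq0$. Baker's theorem solves them if $\deg C\ge3$. A bounded search solves them if $C$ is a definite quadratic form. The remaining cases are the stated exceptions. \qed
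\end{proof}

For a reduced system it remains to treat these two exceptions.

\subsubsection{One pole}

Here the candidates form arithmetic progressions, and the constraints $g_j\notin\QQ$ remove few of them.

\begin{lemma}[Progressions]\label{lem:prog}
Let $\Gamma$ be reduced, with $r\ge1$ and $|\Pi|=1$. After a change of the generator $h$, one can compute a finite set $E\subset\Ra$ and finitely many integer progressions $(a+bn)_{n\in\NN}$ in $J$, with $b\ne0$, such that:
\begin{enumerate}
\item[(i)] every solution outside $E$ has the form $\xi(a+bn)$ for one of the progressions;
\item[(ii)] for each progression, $\xi(a+bn)$ is a solution for almost all $n$.
\end{enumerate}
In particular, $\Gamma$ can be resolved.
\end{lemma}
\begin{proof}
The pole $\pi$ lies in $\QQ\cup\{\infty\}$ and not in $J$. If it is finite, replace $h$ by $1/(h-\pi)$. Now $F_1,\dots,F_r$ are polynomials. Lemma~\ref{lem:poles}(i), with $C=v$, gives $R$ with $Z\subseteq R^{-1}\ZZ$. Replace $h$ by $Rh$. The system is still reduced, and $h$ is an integer at every solution.

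Write each $F_i$, for $i\le k$, as a polynomial plus a remainder vanishing at $\infty$. Let $M$ be a common denominator of the coefficients of these polynomials. Compute $t_0$ such that every nonzero remainder has absolute value strictly between $0$ and $1/M$ for $|t|>t_0$.

Let $t$ be an integer with $|t|>t_0$. If $F_i$ is not a polynomial, then $F_i(t)\notin\ZZ$. If it is, the truth of $F_i(t)\in\ZZ$ depends only on $t$ modulo $M$. So, apart from a computable finite set, the integers $t\in J$ meeting the constraints on $f_1,\dots,f_k$ form finitely many infinite progressions, possibly none. This gives (i), and Lemma~\ref{lem:hit} gives (ii). \qed
\end{proof}

\subsubsection{Two conjugate real poles}

Here the candidates come from Pell equations. They are too sparse for Lemma~\ref{lem:hit}, and the constraints $g_j\notin\QQ$ can remove all of them (Section~\ref{ex:pell}). We show instead that these constraints are periodic. In the following proof, \emph{eventually} means from an index that we can compute.

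\begin{lemma}[Pell sequences]\label{lem:pell}
Let $\Gamma$ be reduced, with $r\ge1$, and let $\Pi=\{\theta,\theta'\}$ be a pair of conjugate real quadratic irrationals. Then $\Gamma$ can be resolved.
\end{lemma}
\begin{proof}
Let $K=\QQ(\theta)$, with conjugation $y\mapsto y'$, and let $C$ be the primitive form with roots $\theta,\theta'$. By Lemma~\ref{lem:poles}(i), it suffices to fix an integer $c\ne0$ and treat the points $t=u/v$ with $C(u,v)=c$.

Take $\varepsilon$ and a matrix $T$ as in Section~\ref{sec:prelim}. Every $T$-orbit of integer solutions of $C=c$ has a member with $1\le|u-\theta'v|<\varepsilon$, and hence with $|u-\theta v|\le|c|$. These members can be listed. So the integer solutions are covered by finitely many sequences $T^{n}(u_0,v_0)$ and $T^{-n}(u_0,v_0)$, $n\in\NN$. Exchanging $\theta$ and $\theta'$ exchanges the two kinds, so we treat one sequence $(u_n,v_n)=T^n(u_0,v_0)$.

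Put $\eta=\varepsilon^2$ and $z(t)=(t-\theta')/(t-\theta)$. Eventually $v_n\ne0$, and $t_n=u_n/v_n$ satisfies
\[ z(t_n)=z_0\eta^n,\qquad t_n=\theta+\frac{\theta-\theta'}{z_0\eta^n-1}, \]
for a constant $z_0\in K^\times$. Thus $t_n$ is eventually strictly monotone, with limit $\theta$. It therefore eventually stays strictly on one side of any given element of $\Ra$. In particular, it eventually stays inside $J$ or outside $J$. Only the first case needs treatment.

Put $x_n=\xi(t_n)$. This sequence too eventually stays strictly on one side of any given element of $\Ra$. Hence any given nonzero element of $\Ra(x)$ is eventually finite, nonzero and of constant sign at $x_n$. Also put $F_0(t)=c/C(t,1)$. Its poles are exactly $\theta$ and $\theta'$, and $F_0(t_n)=v_n^2\in\ZZ$.

We show that the truth of each constraint of $\Gamma$ at $x_n$ is eventually periodic, with a computable period. Evaluating $\Gamma$ over one common period then resolves it along the sequence.

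\emph{Integrality.} We have $f_i(x_n)=F_i(t_n)\in\QQ$. Suppose $F_i$ has a pole outside $\{\theta,\theta'\}$. Then Lemma~\ref{lem:poles}(ii), applied to $F_0$ and $F_i$, shows that eventually $F_i(t_n)\notin\ZZ$. Otherwise
\[ F_i(u/v)=\frac{A(u,v)}{b\,C(u,v)^e} \]
for an integer form $A$ and positive integers $b,e$. Then $F_i(t_n)\in\ZZ$ if and only if $bc^e$ divides $A(u_n,v_n)$. The order of $T$ modulo $|bc^e|$ is a period of this condition.

\emph{Rationality.} Let $g$ be one of the $g_j$, and apply Lemma~\ref{lem:gen} to the pair $h,g$. In outcome (i), eventually $g(x_n)\notin\QQ$. In outcome (ii), we obtain $\QQ(h,g)=\QQ(\tilde h)$ and $h=H(\tilde h)$ with $H\in\QQ(s)$. Put $s_n=\tilde h(x_n)$. Eventually,
\[ H(s_n)=t_n\qquad\text{and}\qquad g(x_n)\in\QQ\iff s_n\in\QQ. \]
The function $F_0\circ H$ is an integer at each $s_n$. Its set of poles is $H^{-1}\{\theta,\theta'\}$, which has at least two elements. If this set is not a pair of conjugate real quadratic irrationals, Lemma~\ref{lem:poles}(ii) confines the rational $s_n$ to a computable finite set. Then eventually $s_n\notin\QQ$.

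Otherwise $H^{-1}(\theta)=\{\sigma\}$ and $H^{-1}(\theta')=\{\sigma'\}$ for such a pair. Since $\theta=H(\sigma)$, we have $\QQ(\sigma)=K$. Put $w(s)=(s-\sigma')/(s-\sigma)$ and $d=\deg H$. Comparing zeros and poles gives $z\circ H=\gamma w^d$ for a nonzero constant $\gamma$. Hence $w(s_{n+d})^d=\eta^d\,w(s_n)^d$. The numbers $w(s_n)$ are real and eventually of constant sign, so eventually
\begin{equation}\label{eq:shift}
w(s_{n+d})=\eta\,w(s_n).
\end{equation}

Finally, a real $s\ne\sigma,\sigma'$ is rational if and only if $w(s)$ is an element of $K$ of norm $1$. Indeed, $w(s)\in K$ if and only if $s\in K$. In that case $w(s)'=1/w(s')$, so the norm is $1$ exactly when $s=s'$. As $\eta\in K$ has norm $1$, equation~\eqref{eq:shift} shows that the condition $s_n\in\QQ$ eventually has period $d$. \qed
\end{proof}

All cases are now covered.

\begin{theorem}[Decidability for rational functions]\label{thm:rat}
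There is an algorithm which, given an $\Lrat$ formula, decides whether its solution set is empty, finite or infinite, and lists the set if it is finite. Every satisfiable $\Lrat$ formula has a real algebraic solution.
\end{theorem}
\begin{proof}
Systems with $k=0$ are resolved by Lemma~\ref{lem:dense}. Every other system is either resolved by Lemma~\ref{lem:gen} and the test following it, or split into reduced systems. A reduced system is resolved by Lemma~\ref{lem:dense} if $r=0$, and by Lemma~\ref{lem:poles}(ii), \ref{lem:prog} or~\ref{lem:pell} if $r\ge1$. So the formula can be resolved. If this yields a finite set, we evaluate the formula at its points. \qed
\end{proof}

For polynomials the Pell case does not arise, and we record what remains.

\begin{corollary}[Polynomial systems near infinity]\label{cor:poly}
Given a system $\Gamma$ whose terms lie in $\Ra[x]$, one can compute $x_0$ and one of the following descriptions of its solutions in $(x_0,\infty)$.
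\begin{enumerate}
\item[(D)] The algebraic solutions are dense.
\item[(P)] There are a polynomial $h\in\Ra[x]$, strictly increasing on $(x_0,\infty)$ with inverse $\xi$, and finitely many integer progressions $(a+bn)_{n\in\NN}$, possibly none, with $a>h(x_0)$ and $b>0$. Every solution is some $\xi(a+bn)$. Along each progression, almost all of these points are solutions.
\end{enumerate}
\end{corollary}
\begin{proof}
Whenever Lemma~\ref{lem:gen} supplies a generator, take it to be a polynomial with positive leading coefficient. If $r\ge1$, then $\Pi=\{\infty\}$, and Lemma~\ref{lem:prog} only multiplies $h$ by a positive integer. Take $x_0$ beyond all cut points and all finite sets computed, and drop initial terms of the progressions as needed. \qed
\end{proof}

\subsection{Deciding formulas with linear quantifiers}

We turn to $\Llin$. The first step is the familiar separation of integer and fractional parts (cf.~\cite{Weis,DG}).

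\begin{lemma}[Removing the linear variables]\label{lem:qe}
Every $\Llin$ formula is effectively equivalent to a Boolean combination of conditions
\[ \sum_i c_i\lfloor p_i\rfloor>c,\qquad \lfloor p_i\rfloor\equiv c \pmod M,\qquad \sum_i c_i\{p_i\}>c,\qquad \sum_i c_ip_i\in\QQ, \]
with $p_i\in\Ra[x]$, integers $c_i,c$, and a single modulus $M\ge1$.
\end{lemma}
\begin{proof}
The formula can be written $\psi(p_1(x),\dots,p_n(x))$, where $\psi$ is a formula over $\langle\RR,+,<,1,\QQ,\ZZ\rangle$. Call a formula \emph{separated} if it is a Boolean combination of Presburger formulas in the integer parts of its variables and of formulas over $\langle\RR,+,<,1,\QQ\rangle$ in their fractional parts. The relations $y_1+y_2=y_3$, $y_1<y_2$, $y=1$, $y\in\QQ$ and $y\in\ZZ$ have separated definitions. Existential quantification preserves separation: pass to disjunctive normal form and quantify the two parts independently. So we may take $\psi$ to be separated.

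Presburger's quantifier elimination gives conditions of the first two kinds. For the fractional parts, we must eliminate $\exists u$ from a conjunction of conditions $u=\tau$, $u<\tau$, $u>\tau$, $u-\tau\in\QQ$ and $u-\tau\notin\QQ$. Here each $\tau$ is a rational affine form in the other variables. If there is an equation, we substitute it.

Otherwise the inequalities define an open interval, and we require it to be nonempty. If some $u-\tau_0\in\QQ$ occurs, we also require all rationality conditions to hold at $u=\tau_0$. This is correct because they are constant on the dense set $\tau_0+\QQ$. If none occurs, we drop the conditions $u-\tau\notin\QQ$, since they exclude only countably many points.

Finally, $\sum c_i\{p_i\}-c$ is rational if and only if $\sum c_ip_i$ is. \qed
\end{proof}

In particular, $\Llin$ formulas can be evaluated at points of $\Ra$. The next lemma moves all equations between fractional parts into the system $\Gamma$, leaving an open condition.

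\begin{lemma}[Open normal form]\label{lem:open}
For $x$ beyond a computable bound, every $\Llin$ formula is effectively equivalent to a finite disjunction of formulas
\begin{equation}\label{eq:open}
\Gamma(x)\ \wedge\ (\{q_1(x)\},\dots,\{q_d(x)\})\in U.
\end{equation}
Here $\Gamma$ is a system with terms in $\Ra[x]$, the $q_i$ lie in $\Ra[x]$, and $U\subseteq(0,1)^d$ is defined by finitely many strict linear inequalities over $\Ra$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:qe}. A condition of the first kind reads $\sum c_ip_i-\sum c_i\{p_i\}>c$. If $\sum c_ip_i$ is nonconstant, its truth value is constant beyond a computable bound. Otherwise it is a linear inequality in the $\{p_i\}$ with an algebraic constant term.

Put $q_i=p_i/M$ and $u_i=\{q_i\}$. Distinguish cases by the values $e_i=\lfloor Mu_i\rfloor\in\{0,\dots,M-1\}$. Each case is defined by linear inequalities in $u$, and in it $\lfloor p_i\rfloor\equiv e_i\pmod M$ and $\{p_i\}=Mu_i-e_i$. We obtain a disjunction of conjunctions of rationality and irrationality conditions on polynomials, inequalities $c\cdot u>\alpha$, and equations $c\cdot u=\alpha$. Here $c$ is an integer vector and $\alpha\in\Ra$. Replace each equation using
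\[ c\cdot u=\alpha\quad\iff\quad c\cdot q-\alpha\in\ZZ\ \wedge\ -1<c\cdot u-\alpha<1. \]
For each $i$, either $0<u_i<1$, or else $q_i\in\ZZ$. In the latter case, substitute $0$ for $u_i$ and drop that coordinate. A last case distinction turns the conditions on polynomials into systems. \qed
\end{proof}

\begin{lemma}[Equidistribution]\label{lem:equi}
A formula~\eqref{eq:open} can be resolved on $(x_0,\infty)$ for some computable $x_0$.
\end{lemma}
\begin{proof}
Apply Corollary~\ref{cor:poly} to $\Gamma$. In case (D), call every $x>x_0$ a candidate, and put $V=\Ra$. In case (P), treat each progression separately. Its candidates are the points $x_n=\xi(a+bn)$, and we put $V=\QQ[h]+\Ra$. Let
\[ \Lambda=\{c\in\ZZ^d\mid c\cdot q\in V\}. \]
All coefficients lie in one number field, and only powers $h^j$ with $j\le\max_i\deg q_i$ matter. So linear algebra computes a basis of $\Lambda$.

In case (P), each basis vector $c$ satisfies $c\cdot q=P_c(h)+\alpha_c$ with $P_c\in\QQ[t]$ and $\alpha_c\in\Ra$. Split the progression into finitely many on which every $P_c$ is constant modulo $1$, and treat one of these. In both cases, $c\cdot q$ is now constant modulo $1$ on the candidates, for every $c\in\Lambda$. Fix an algebraic candidate $x_*$. Then $q$ maps all candidates into
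\[ W=\{u\in(\RR/\ZZ)^d\mid c\cdot u\equiv c\cdot q(x_*)\pmod 1\ \text{ for all }c\in\Lambda\}. \]
We can decide whether $W$ meets $U$. Each basis vector gives a bounded linear form on $U$, so the question is a finite disjunction of linear feasibility problems over $\Ra$. If $W\cap U=\emptyset$, no candidate is a solution.

Suppose that $W$ meets $U$. The set $W$ is a coset of the annihilator of $\Lambda$, and the characters trivial on that annihilator are exactly those in $\Lambda$. By Weyl's criterion, the images of the candidates are equidistributed in $W$ provided that $e^{2\pi i\,c\cdot q}$ has mean zero on the candidates for every $c\notin\Lambda$. We check this.

In case (D), $c\cdot q$ is a nonconstant real polynomial. Integration by parts shows that $\int_{x_0}^{X}e^{2\pi i\,c\cdot q(x)}\,dx$ stays bounded as $X\to\infty$.

In case (P), let $P\in\QQ[t]$. Then $c\cdot q(x_n)-P(n)$ is the value at $x_n$ of the polynomial $c\cdot q-P((h-a)/b)$, which is nonconstant because $c\notin\Lambda$. As $x_n$ grows like $n^{1/\deg h}$, Boshernitzan's theorem applies to the semialgebraic function $t\mapsto c\cdot q(\xi(a+bt))$.

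The set $W\cap U$ is nonempty and open in $W$, so it has positive measure. In case (D), the $x>x_0$ with $\{q(x)\}\in U$ therefore form a nonempty open set. It contains infinitely many algebraic solutions of $\Gamma$. In case (P), the $n$ with $\{q(x_n)\}\in U$ have positive lower density, while $\Gamma(x_n)$ holds for almost all $n$. In both cases, \eqref{eq:open} has infinitely many algebraic solutions. \qed
\end{proof}

\begin{theorem}[Decidability with linear quantifiers]\label{thm:lin}
All conclusions of Theorem~\ref{thm:rat} hold for $\Llin$ formulas.
\end{theorem}
\begin{proof}
Apply Lemmas~\ref{lem:open} and~\ref{lem:equi} to the formula and to its image under $x\mapsto-x$. Either we find infinitely many algebraic solutions, or we compute a bounded interval containing all solutions. Cut this interval at the finitely many points where a nonconstant $p_i$ from Lemma~\ref{lem:qe} is an integer. On each piece all $\lfloor p_i\rfloor$ are constant, so the formula is equivalent there to an $\Lrat$ formula, which we can resolve. \qed
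\end{proof}

\subsection{Complexity of the polynomial case}

We now consider the extension proposed in~\cite{Passmore}, allowing rational coefficients and both predicates. The input is an $\Lrat$ formula with terms in $\QQ[x]$, each given by the list of all its coefficients in binary. A number is \emph{short} if its bit length is polynomial in the input size.

Factoring over $\QQ$ in one or two variables, isolating real roots and determining signs all take polynomial time~\cite{LLL,Kaltofen,BPR}. So does evaluating the formula at a given algebraic point $\alpha$. Indeed, $p(\alpha)$ is rational exactly when the remainder of $p$ modulo the minimal polynomial of $\alpha$ is constant, and it then equals that remainder.

Let $\mathcal P$ be the set of nonconstant terms, and put $S(\alpha)=\{p\in\mathcal P\mid p(\alpha)\in\QQ\}$. Let $\mathcal H$ be the set of monic $h\in\QQ[x]$ with $h(0)=0$ and $\mathcal P\cap\QQ[h]\ne\emptyset$. A \emph{pattern} is either $\emptyset$ or a set $\mathcal P\cap\QQ[h]$ with $h\in\mathcal H$.

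\begin{lemma}[Few patterns]\label{lem:patterns}
In polynomial time one can compute $\mathcal H$ and a finite set $E\subset\Ra$, containing the real roots of all members of $\mathcal P$, with the following property. If $\alpha\in\RR\setminus E$ and $S(\alpha)\neq\emptyset$, then $S(\alpha)=\mathcal P\cap\QQ[h]$ for some $h\in\mathcal H$ with $h(\alpha)\in\QQ$.

Conversely, each pattern equals $S(\alpha)$ for a dense set of $\alpha$ at which no member of $\mathcal P$ is an integer.
\end{lemma}
\begin{proof}
Suppose $p\in\mathcal P\cap\QQ[h]$ has leading coefficient $a$. At infinity we have $(p/a)^{\deg h/\deg p}=h+O(1)$. So $h$ is determined by $p$ and $\deg h$, and can be computed from the binomial series and checked in polynomial time (cf.~\cite{KL}). This gives $\mathcal H$.

Let $\mathcal C$ be the set of irreducible factors in $\QQ[X,Y]$, up to scalars, of the polynomials $p(X)-p(Y)$ for $p\in\mathcal P$. Each factor has constant leading coefficient in each variable, and so involves both. Let $E$ consist of the real roots of the members of $\mathcal P$ and of the resultants $\mathrm{Res}_Y(C_1,C_2)$ for distinct $C_1,C_2\in\mathcal C$.

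Let $\alpha\notin E$ with $S=S(\alpha)\ne\emptyset$, so that $\alpha$ is algebraic. By L\"uroth's theorem and the last paragraph of the proof of Lemma~\ref{lem:gen}, we have $\QQ(S)=\QQ(h)$ and $S\subseteq\QQ[h]$ for some $h\in\mathcal H$. Let $\beta$ be any complex conjugate of $\alpha$ over $\QQ$. Then $p(\alpha)=p(\beta)$ for all $p\in S$. Since $\alpha\notin E$, exactly one $C\in\mathcal C$ vanishes at $(\alpha,\beta)$. Thus $C$ divides $p(X)-p(Y)$ for all $p\in S$.

The maps $x\mapsto X$ and $x\mapsto Y$ embed $\QQ(x)$ in the fraction field of $\QQ[X,Y]/(C)$. They agree on $S$, and therefore on $h$. So $C$ divides $h(X)-h(Y)$, and $h(\beta)=h(\alpha)$. As $\beta$ was arbitrary, $h(\alpha)\in\QQ$. It follows that $S=\mathcal P\cap\QQ[h]$.

For the converse, apply Lemma~\ref{lem:dense}. For the empty pattern use its case $k=0$. Otherwise use the system consisting of $h\in\QQ\setminus\ZZ$ and of $p\notin\QQ$ for all $p\in\mathcal P\setminus\QQ[h]$. In a bounded interval, only finitely many points make a member of $\mathcal P$ an integer. \qed
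\end{proof}

\begin{theorem}[Complexity]\label{thm:np}
Satisfiability of $\Lrat$ formulas with densely written terms in $\QQ[x]$ is NP-complete. For such formulas without atoms $\tau\in\ZZ$, it is decidable in polynomial time.
\end{theorem}
\begin{proof}
First evaluate the formula at the points of $E$. Next evaluate it for every pair consisting of an interval of $\RR\setminus E$ and a pattern, taking all atoms $p\in\ZZ$ with $p\in\mathcal P$ to be false. By Lemma~\ref{lem:patterns}, this takes polynomial time, and any success shows that a solution exists. Without integrality atoms, the test is complete.

In general, the test can miss only solutions $\alpha\notin E$ with $p_0(\alpha)\in\ZZ$ for some $p_0\in\mathcal P$. For membership in NP, it suffices to find in that case a solution at which $p_0$ is a short integer $n$. The verifier then evaluates the formula at the real roots of $p_0-n$.

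Let $x_0$ be a short positive integer with $E\subseteq[-x_0,x_0]$. If $|\alpha|\le x_0$, then $p_0(\alpha)$ is short. By symmetry, assume $\alpha>x_0$. Take $h$ from Lemma~\ref{lem:patterns} and write $p_0=F(h)$. Since $F(h(\alpha))\in\ZZ$, the rational root theorem shows that $h(\alpha)$ has a short denominator. After multiplying $h$ by a short positive integer, we have $h\in\ZZ[x]$ and $t=h(\alpha)\in\ZZ$. Expand each $p\in\mathcal P$ as
\[ p=\sum_{i<\deg h}Q_{p,i}(h)\,x^i, \]
where the $Q_{p,i}$ are polynomials over $\QQ$. Their coefficients are short, since they solve a triangular linear system of polynomial size. Let $M$ be their least common denominator, and put $c=\gcd(t,M)$. Choose a short integer $B$ exceeding the moduli of the roots of all nonzero $Q_{p,i}$, and exceeding $|h(z)|$ on the complex disc $|z|\le c+x_0$.

There is a short prime $\ell>B$ with $c\ell\equiv t\pmod M$. To see this, choose $a\equiv t/c\pmod{M/c}$ with $B<a\le B+M$, and apply Linnik's theorem to $a$ modulo $(a+1)M/c$.

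All complex roots of $h-c\ell$ have modulus greater than $c$, and its constant term is $-c\ell$. A standard argument now shows that it is irreducible over $\QQ$. In a factorisation into two nonconstant integer polynomials, both constant terms would exceed $c$ in absolute value. But one is divisible by $\ell$, so the other divides $c$.

Since $h(x_0)<c\ell$, the polynomial $h-c\ell$ has a real root $\beta>x_0$, of degree $\deg h$. All terms have the same sign at $\beta$ as at $\alpha$. If $p\in\QQ[h]$, then
\[ p(\beta)-p(\alpha)=Q_{p,0}(c\ell)-Q_{p,0}(t)\in\ZZ. \]
If $p\notin\QQ[h]$, then $Q_{p,i}(c\ell)\ne0$ for some $i\ge1$, so $p(\beta)$ is irrational, as is $p(\alpha)$. Hence $\beta$ is a solution, and $p_0(\beta)$ is a short integer.

For NP-hardness we use the usual coding by primes (cf.~\cite{SM}). In a propositional formula, replace the $i$th variable by $x/\ell_i\in\ZZ$, where $\ell_i$ is the $i$th prime. Every truth assignment is realised by a product of these primes. \qed
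\end{proof}

\section{The Limit of Decidability}

For $\rho\in\Ra(x)$, let $\Llin(\rho)$ be the extension of $\Llin$ in which terms may also have a summand $c\rho(x)$ with $c\in\QQ$. We show that it is decidable only when $\rho$ is a polynomial.

We first pack a solution of a Diophantine system into the digits of one integer $Y$, following the coding used for universal Diophantine equations~\cite{Mat,Jones}. We then pack $Y$ and a base parameter $N$ into the real number $(N^e+Y)^{1/e}$. The powers of this number reveal the digits of both $Y$ and $Y^2$.

\begin{lemma}[Digit coding]\label{lem:digits}
From a finite system $\mathcal S$ of integer equations of degree at most two, one can compute positive integers $w,N_0$ and finitely many $R_i\in\ZZ[N,N^{-1},Y]$, of degree at most two in $Y$, with the following properties.
\begin{enumerate}
\item[(i)] If integers $N\ge N_0$ and $Y$ satisfy $\|R_i\|<1/(2N)$ for all $i$, then $\mathcal S$ has an integer solution.
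\item[(ii)] If $\mathcal S$ has an integer solution, then for every large integer $N$ there is an integer $0\le Y\le N^w$ with $\|R_i\|<1/(8N)$ for all $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let the unknowns be $a_1,\dots,a_k$ and put $L=2^{k+1}$. Consider polynomials $y=\sum_{j=0}^Ly_jT^j\in\ZZ[T]$. A \emph{test} is a pair $(S,j)$, where $S\in\ZZ[T,U]$ has degree at most two in $U$ and $0\le j\le L$. We say that $y$ passes it if the coefficient of $T^j$ in $S(T,y)$ is zero.

The tests $(U,j)$ for $j\notin\{2^1,\dots,2^k\}$ force $y$ to have the form $\sum_ia_iT^{2^i}$. The sums $2^i+2^l$ with $i\le l$ are distinct. So for such $y$, the coefficients of $T^L$ in
\[ T^L,\qquad T^{L-2^i}y,\qquad T^{L-2^{i+1}}y^2,\qquad T^{L-2^i-2^l}y^2\quad(i<l) \]
are $1$, $a_i$, $a_i^2$ and $2a_ia_l$. Hence each equation of $\mathcal S$, multiplied by two, is a test. We obtain finitely many tests which some $y$ passes if and only if $\mathcal S$ is solvable.

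Put $B=N^3$. For $0<\kappa\le1/2$, consider the conditions
\begin{align}
\|Y/B^{j+1}\|&<\kappa N^{-2}&&\text{for }0\le j\le L,\label{eq:small}\\
\|S(B,Y)/B^{j+1}\|&<\kappa N^{-3}&&\text{for each of our tests }(S,j).\label{eq:test}
\end{align}
A condition $\|R\|<\kappa N^{-m}$ is equivalent to the conditions $\|N^iR\|<\kappa/N$ for $0\le i<m$. One direction is clear. The other follows by induction, since $\|R\|<\kappa N^{-i}$ implies $\|N^iR\|=N^i\|R\|$. So \eqref{eq:small} and~\eqref{eq:test} are equivalent to a list of conditions $\|R_i\|<\kappa/N$, with the $R_i$ independent of $\kappa$.

If $Y\equiv y(B)\pmod{B^{L+1}}$ and $S(T,y)=\sum_l s_lT^l$, then for $j\le L$,
\begin{equation}\label{eq:digit}
\frac{S(B,Y)}{B^{j+1}}\equiv\frac1B\Big(s_j+\frac{s_{j-1}}{B}+\dots+\frac{s_0}{B^j}\Big)\pmod 1.
\end{equation}

(i) Take $\kappa=1/2$. Let $r_j$ be a residue of $Y$ modulo $B^{j+1}$ of least absolute value, and put $r_{-1}=0$. By~\eqref{eq:small}, $|r_j|<NB^j/2$. So the integers $y_j=(r_j-r_{j-1})/B^j$ satisfy $|y_j|\le N$, and $Y\equiv y(B)\pmod{B^{L+1}}$.

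For each test we then have $s_l=O(N^2)$, with computable constants. The right side of~\eqref{eq:digit} is $(s_j+O(1/N))/B$. For $N\ge N_0$, with $N_0$ computable, it has absolute value below $1/2$. Then \eqref{eq:test} gives $|s_j|<1/2+O(1/N)<1$. Thus $y$ passes every test.

(ii) Let $y$ pass the tests. Put $Y=y(B)+B^{L+1}$ and $w=3L+4$, so that $0\le Y\le N^w$ for large $N$. By~\eqref{eq:digit}, the left sides of~\eqref{eq:small} and~\eqref{eq:test} are $O(N^{-3})$ and $O(N^{-6})$, with constants depending on $y$. So both hold with $\kappa=1/8$ for large $N$. \qed
\end{proof}

\begin{theorem}[Dichotomy]\label{thm:undec}
Fix $\rho\in\Ra(x)$. Satisfiability for $\Llin(\rho)$ is decidable if and only if $\rho$ is a polynomial. For every other $\rho$ it is undecidable already for conjunctions of inequalities in which the linear variables are existentially quantified integers.
\end{theorem}
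\begin{proof}
The polynomial case is Theorem~\ref{thm:lin}. For the other case, take $\mathcal S$ and the data of Lemma~\ref{lem:digits}. We build a formula $\Psi(z,\nu)$, polynomial in $z$ and linear in $\nu$, where $\nu$ will approximate $1/z$.

\emph{Simulating the $R_i$.} Choose an integer $e\ge3w+8$ larger than every $s$ for which $N^{-s}$ occurs in some $R_i$. Suppose that $N,Y$ are integers and
\begin{equation}\label{eq:setup}
N=\lfloor z\rfloor\ge1,\qquad z^e=N^e+Y,\qquad 0\le Y\le N^{w+2}.
\end{equation}
For $k\in\{1,2\}$ and $1\le s<e$, put $b_l=\binom{k-s/e}{l}$, so that $b_k\ne0$. Taylor's theorem for $(1+Y/N^e)^{k-s/e}$ gives
\[ \frac{z^{ek-s}}{b_k}=\sum_{l<k}\frac{b_l}{b_k}\,Y^lN^{e(k-l)-s}+\frac{Y^k}{N^s}+O\big(Y^{k+1}N^{-e-s}\big). \]
The error is $O(N^{-2})$, with a computable constant. Let $\Delta$ be a common denominator of the ratios $b_l/b_k$, over all $k$, $s$ and $l<k$. If $\Delta$ divides $N$, the sum over $l<k$ is an integer, because its exponents of $N$ are positive.

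Form $\tau_i\in\QQ[z]+\ZZ\nu$ from $R_i$ by replacing each monomial $Y^kN^{-s}$ as follows. Use $z^{ek-s}/b_k$ if $k,s\ge1$, use $\nu$ if $(k,s)=(0,1)$, and use $0$ otherwise. The monomials replaced by $0$ are integers or are at most $N^{-2}$.

Call $\nu$ \emph{admissible} for $z$ if $|z\nu-1|<\delta$. With $N=\lfloor z\rfloor$, this gives $|\nu-1/N|<\delta/N+1/N^2$. We can therefore compute a small rational $\delta>0$ and a large integer $z_0\ge N_0$ with the following properties. For $z\ge z_0$ and admissible $\nu$,
\begin{equation}\label{eq:nu}
\frac{3}{16N}<\frac\nu4<\frac{5}{16N}<\frac1{2z},\qquad (2z)^{w+1}\le N^{w+2}.
\end{equation}
If moreover \eqref{eq:setup} holds and $\Delta\mid N$, then
\begin{equation}\label{eq:approx}
\|\tau_i(z,\nu)-R_i(N,Y)\|\le\frac1{16N}\qquad\text{for all }i.
\end{equation}

Let $\Psi(z,\nu)$ be the conjunction of $z\ge z_0$, $z^e\in\ZZ$, $\Delta\mid\lfloor z\rfloor$, and
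\[ \{z^j\}<\nu/4\quad(1\le j\le e-w-2),\qquad \|\tau_i(z,\nu)\|<\nu/4\quad(\text{all }i). \]
Each conjunct can be written with inequalities and at most one existential integer variable, which occurs linearly.

Put $D_j=z^j-N^j$, where $z\ge N\ge1$. From $D_{j+1}=zD_j+N^jD_1$ and $D_j\ge N^{j-1}D_1$ we obtain
\begin{equation}\label{eq:growth}
ND_j\le D_{j+1}\le2zD_j.
\end{equation}

\emph{Soundness.} Suppose $\Psi(z,\nu)$ holds with $\nu$ admissible. Put $N=\lfloor z\rfloor$ and $Y=D_e\in\ZZ$. We have $D_1=\{z\}<1/(2z)$. Whenever $D_j<1/(2z)$, inequality~\eqref{eq:growth} gives $D_{j+1}<1$, so that $D_{j+1}=\{z^{j+1}\}$. By induction, $D_{e-w-2}<1/(2z)$. Hence $Y<(2z)^{w+1}\le N^{w+2}$, and \eqref{eq:setup} holds. By \eqref{eq:nu} and~\eqref{eq:approx}, $\|R_i\|<1/(2N)$ for all $i$. So $\mathcal S$ is solvable.

\emph{Completeness.} Suppose $\mathcal S$ is solvable. Let $N$ be a large multiple of $\Delta$, take $Y$ from Lemma~\ref{lem:digits}(ii), and put $z=(N^e+Y)^{1/e}$. By~\eqref{eq:growth}, $D_j\le Y/N^{e-j}\le N^{-2}$ for $j\le e-w-2$. So $\lfloor z\rfloor=N$, and $\{z^j\}\le N^{-2}$ for these $j$. For admissible $\nu$, \eqref{eq:approx} gives $\|\tau_i\|<3/(16N)$. By~\eqref{eq:nu}, there are thus arbitrarily large $z$ such that $\Psi(z,\nu)$ holds for every admissible $\nu$.

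\emph{Substituting $\rho$.} Let $p$ be the polynomial part of $\rho$. As $\rho\ne p$, there are $d\ge1$ and $c\ne0$ with $x^d(\rho-p)\to c$ as $x\to\infty$. Choose $\lambda\in\QQ$ with $|\lambda c-1|<\delta/2$. Compute an integer $x_0>0$ beyond which $\lambda(\rho-p)$ is admissible for $x^d$. Then the $\Llin(\rho)$ formula
\[ x>x_0\ \wedge\ \Psi\big(x^d,\ \lambda\rho(x)-\lambda p(x)\big) \]
is satisfiable if and only if $\mathcal S$ has an integer solution. \qed
\end{proof}

\begin{corollary}[Two nonlinear variables]
If the polynomials in $\Llin$ may involve two free real variables, satisfiability is undecidable, even with rational coefficients.
\end{corollary}
\begin{proof}
Use the formula $z\nu=1\wedge\Psi(z,\nu)$. \qed
\end{proof}

\section{Examples}

The following examples, worked by hand, show three situations that do not arise for powers alone.

\subsection{Example 1}
Consider $x^2\in\QQ\wedge x^3-2x\in\QQ\wedge x\notin\QQ$. With $f_1=x^2$ and $f_2=x^3-2x$, a common generator is $h=f_2/(f_1-2)=x$. Its exceptional set is $E=\{\pm\sqrt2\}$. The term required to be irrational lies in $\QQ(h)$, so all solutions lie in $E$. Both points of $E$ are solutions.

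\subsection{Example 2}\label{ex:pell}
On $x>1$, require that
\[ f_1=\frac{x^2+x^{-2}}{2}\in\ZZ,\qquad f_2=\frac{x^2-x^{-2}}{2\sqrt2}\in\ZZ. \]
A common generator is $h=(f_1+1)/f_2$, with $F_1=(t^2+2)/(t^2-2)$ and $F_2=2t/(t^2-2)$. The poles are $\pm\sqrt2$, so we are in the Pell case. From $f_1^2-2f_2^2=1$ and $f_1+\sqrt2f_2=x^2$, the solutions are $x_n=(1+\sqrt2)^n$ for $n\ge1$.

Neither $x+1/x$ nor $x-1/x$ lies in $\QQ(h)$, since $h$ is an even function. Yet $x_n+1/x_n$ is rational exactly for even $n$, and $x_n-1/x_n$ exactly for odd $n$. Requiring either one to be irrational leaves infinitely many solutions. Requiring both leaves none.

\subsection{Example 3}
Consider the $\Llin$ formula
\[ x^2\in\ZZ\ \wedge\ \exists y_1,y_2\in\ZZ\ \big(0<x-y_1<\tfrac1{100}\ \wedge\ 0<y_2-x^3<\tfrac1{100}\big). \]
Here $h=x^2$, $q=(x,x^3)$ and $U=(0,\frac1{100})\times(\frac{99}{100},1)$. No nonzero integer combination of $x$ and $x^3$ lies in $\QQ[x^2]+\Ra$. So $\Lambda=0$, the coset $W$ is the whole torus, and there are infinitely many solutions.

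\section{Discussion and Related Work}

We compare our results with the closest work known to us.
\begin{itemize}
\item Passmore's theorem~\cite{Passmore} is the case of Theorem~\ref{thm:rat} in which coefficients are integers and the predicates are applied only to powers of $x$. We keep his plan of cutting the line into cells and treating rationality before integrality. We know of no earlier extension to general polynomials.

\item Poulakis and Voskos~\cite{PV1,PV2} give algorithms for the integer points of genus zero curves. These cover the substance of our positive integrality constraints. The link between rational functions with at most two poles and exceptions to Hilbert's theorem is also well known~\cite{Mueller}. Theorem~\ref{thm:rat} needs in addition an effective account of irrationality constraints at real points, which Lemma~\ref{lem:pell} completes.

\item Bacik et al.~\cite{Bacik} decide one-variable Presburger arithmetic with predicates for perfect powers, or for value sets of polynomials of degree at most three. They too solve the positive constraints first and handle the negative ones by density. They also meet a Pell case in which the excluded indices form progressions. Their variable is an integer and their predicates can define curves of positive genus, so their setting differs from ours.

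\item Weispfenning~\cite{Weis} proved quantifier elimination for linear real-integer arithmetic. Dolich and Goodrick~\cite{DG} study the ordered additive reals with both $\ZZ$ and $\QQ$. Theorem~\ref{thm:lin} decides whether a polynomial curve over $\Ra$ meets a set definable without parameters in that structure. It thus contains the decidability results of both Weispfenning and Passmore.

\item Presburger arithmetic with one nonlinear \emph{integer} parameter is decidable~\cite{BGW}, and Mansutti and Starchak~\cite{MS} showed that its existential fragment is NP-complete. Earlier, Gurari and Ibarra~\cite{GI} placed in NP the integer programs whose right-hand sides are rational functions of one integer. Theorem~\ref{thm:undec} shows that such programs become undecidable when the parameter is real.

\item Lemma~\ref{lem:patterns} draws on the decomposition algorithm of Kozen and Landau~\cite{KL}. It also uses the connection between decompositions of $p$ and factors of $p(X)-p(Y)$, due to Fried and MacRae~\cite{FM}.

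\item Coding many integers into one real to obtain undecidability goes back to Richardson~\cite{Richardson}; see also Laczkovich~\cite{Lacz}. Adamczewski and Konieczny~\cite{AK} prove that the existence of zeros is undecidable for generalised polynomials with algebraic coefficients. These settings allow periodic functions to be nested and multiplied. In Theorem~\ref{thm:undec}, fractional parts are neither nested nor multiplied.

\item Hilbert's tenth problem over $\QQ$ has recently been announced to be undecidable~\cite{OpenAI,BB}. This rules out a version of Theorem~\ref{thm:rat} with arbitrarily many variables, even for rationality predicates alone. Our proofs do not use it.
\end{itemize}

Several questions remain. We give no complexity bounds for the full procedures of Theorems~\ref{thm:rat} and~\ref{thm:lin}, and we have not implemented them. Theorem~\ref{thm:np} does not cover exponents written in binary. Finally, one could allow algebraic functions in $\Lrat$. Already the formulas $x\in\QQ\wedge\sqrt{p(x)}\in\QQ$ ask for rational points on arbitrary hyperelliptic curves, so such an extension would need methods beyond genus zero.

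\section{Conclusion}

Rationality and integrality constraints on arbitrary rational functions of one real variable, with real algebraic coefficients, are decidable together with real algebra. Polynomial constraints can further be combined with quantified linear arithmetic with rational coefficients, and no non-polynomial rational function can be added to that combination. For densely written polynomials over $\QQ$, the problem left open by Passmore lies in P with rationality predicates alone, and is NP-complete once integrality predicates are included.

\end{document}
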